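# A Short Convergence Proof for Distributed Minimum Cost Multicast with Smooth Link Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the node-based algorithms of Xi and Yeh for minimum-cost multicast with network coding. Their convergence theorem is false as printed: on a five-node network the iterates cycle between two suboptimal points. We give a short, self-contained proof of a corrected theorem. Suppose that each link cost is smooth and convex in the session flows, with positive first derivatives and a barrier at any capacity, and that the scaling matrices use its true curvature. Then the cost tends to its minimum from every loop-free start of finite cost. Updates are made one at a time, in any order in which each recurs infinitely often. For strictly convex costs the flows converge, as do the routing variables wherever the limiting traffic is positive.

## I. INTRODUCTION

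In node-based routing, each node learns marginal costs from its neighbors and shifts traffic toward the cheaper ones. Gallager [1] introduced this method, together with the blocked node sets that prevent loops. He proved convergence for simultaneous updates and a sufficiently small step size. Bertsekas, Gafni and Gallager [2] added scaling by second derivatives.

With network coding, minimum-cost multicast also becomes a convex flow problem [3]. Xi and Yeh [4] approach it with a congestion control/routing algorithm (CR) at the source and a routing algorithm (RT) at the other nodes. Their main result, Theorem 2 of [4], asserts that with explicit scaling matrices all routing variables converge to an optimum.

That assertion cannot be proved as printed (Section IV-D). The theorem proved here departs from it in three ways.

1. Link costs must be smooth in the session flows, with positive first derivatives and barriers at finite capacities. The norm used in [4] is not differentiable on an empty link, so we perturb it by an arbitrarily small amount.
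2. The constants in the scaling matrices must include the curvature of the norm, which [4] discards.
3. The routing variables are shown to converge when the optimal flow is unique, as it is after the perturbation, and only where the limiting traffic is positive.

The argument in [4] itself treats the link costs as smooth and strictly convex, with curvature bounded by its constants. When those premises hold, our matrices are the ones in [4]. Positive derivatives and barriers are also assumed in the companion paper [5].

The proof in [4] uses a case analysis of the optimality conditions and separate Hessian estimates for CR and RT. It then infers optimality of limit points from strict descent. That inference needs justification, because blocked sets change discontinuously and a node without traffic can reroute without affecting the cost. Our proof uses one identity, one descent estimate for both algorithms, and one extremal choice: *the limit point with the smallest sum of marginal node costs*. This choice avoids all quantitative estimates for blocked or idle nodes.

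The identity is Gallager's [1], and the descent estimate follows the plan of [4]. Examining the first unfavorable iteration after a given time is a device from free-steering relaxation (see [6], [7]). We also use Howard's policy improvement comparison [8] and Mangasarian's observation on constant gradients [9]. Everything needed is proved below. We have not seen the extremal choice used for these algorithms.

## II. PROBLEM FORMULATION

Let $(\mathcal N,\mathcal E)$ be a finite directed graph with source $s$, destination set $\mathcal W$ and maximal rate $R>0$. Each $w\in\mathcal W$ is reachable from $s$ and defines a session. Session $w$ ignores links entering $s$, links leaving $w$, and nodes from which $w$ then cannot be reached. A flow $x=(F_{ss'},(f_{ij}(w)))\ge0$ is feasible if, for every $w$,

$$F_{ss'}+\sum_j f_{sj}(w)=R,\qquad \sum_j f_{ij}(w)=\sum_j f_{ji}(w)\equiv t_i(w)\quad(i\ne s,w).\tag{1}$$

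Here $F_{ss'}$ is the rejected rate, carried by an overflow link. With $f_{ij}=(f_{ij}(w))_{w\in\mathcal W}$, the problem is to minimize

$$D(x)=D_{ss'}(F_{ss'})+\sum_{(i,j)\in\mathcal E}H_{ij}(f_{ij}).\tag{2}$$

The lost utility $D_{ss'}$ is nonnegative, convex and $C^2$ on $[0,R]$. For the links we assume:

**(A)** Each $H_{ij}:\mathbb R_+^{\mathcal W}\to[0,\infty]$ is convex and continuous. Where finite, it is $C^2$ and has positive first partial derivatives.

Continuity into $[0,\infty]$ means that any capacity is enforced by a barrier.

In coded multicast, $H_{ij}(f)=D_{ij}(F(f))$, where $D_{ij}$ is convex and strictly increasing and $F(f)=\max_w f(w)$. In [4] the maximum is replaced by

$$F(f)=\Big(\sum_w f(w)^n\Big)^{1/n}.\tag{3}$$

To obtain (A), Corollary 1 uses instead

$$F(f)=\Big(\varepsilon^n+\sum_w (f(w)+\varepsilon)^n\Big)^{1/n},\qquad n\ge2,\ \varepsilon>0.\tag{4}$$

## III. NODE-BASED VARIABLES AND OPTIMALITY CONDITIONS

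The routing variables are grouped into *blocks*. Block $b$ has a traffic $t_b$ and a vector $\phi_b$ in a polytope $\Phi_b$, and its outgoing flows are $t_b\phi_b$.

- For $i\neq s,w$, the block $b=(i,w)$ has $t_b=t_i(w)$, and $\phi_b=(\phi_{ij}(w))_j$ lies in a probability simplex.
- The source block has $t_s=R$. Its variables are nonnegative and satisfy $\phi_{ss'}+\sum_j\phi_{sj}(w)=1$ for every $w$.

Every feasible flow has such a representation. Session $w$ *uses* $(i,j)$ if $\phi_{ij}(w)>0$, even when $i$ has no traffic. A routing $\phi$ is *loop-free* if no session uses all links of a directed cycle. It then determines a flow $x(\phi)$.

For a loop-free routing of finite cost, let $g=\nabla D(x(\phi))$. Define marginal costs $\delta$ and *prices* $p$, working upstream from the destinations, by

$$p_w(w)=0,\qquad \delta_{ij}(w)=g_{ij}(w)+p_j(w),\qquad \delta_{ss'}=g_{ss'},\qquad p_b=\langle\delta_b,\phi_b\rangle,\tag{5}$$

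where $p_i(w)=p_{(i,w)}$. In [4], $\delta_{ij}(w)$ and $p_i(w)$ are written $\delta\phi_{ij}(w)$ and $\partial D/\partial r_i(w)$.

**Theorem 1:** Assume (A). Let $\bar\phi$ be loop-free with finite cost, mark its associated quantities by bars, and put $c_b(y)=\langle\bar\delta_b,y\rangle-\bar p_b$. Every feasible flow $x$, with routing $\phi$ and traffic $t$, satisfies

$$\langle\bar g,x-\bar x\rangle=\sum_b t_b\,c_b(\phi_b).\tag{6}$$

In particular, $\bar\phi$ is optimal if $c_b\ge0$ on $\Phi_b$ for every $b$.

*Proof:* By (5) and flow conservation,

$$\sum_b t_b\langle\bar\delta_b,\phi_b\rangle=\langle\bar g,x\rangle+\sum_{w,i,j}f_{ij}(w)\bar p_j(w)=\langle\bar g,x\rangle+\sum_{b\ne s}t_b\bar p_b .$$

Thus $\sum_bt_bc_b(\phi_b)=\langle\bar g,x\rangle-R\bar p_s$. The left side vanishes at $\bar\phi$, which gives (6). Optimality follows from $D(x)\ge D(\bar x)+\langle\bar g,x-\bar x\rangle$. ∎

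## IV. NODE-BASED DISTRIBUTED ALGORITHMS

### A. Blocked Node Sets

Let $\mathcal{DN}_j(w)$ be the set of nodes reachable from $j$ along links used by $w$, counting both $j$ and $w$. We allow any blocking rule with the following properties for each node $i$, next hop $j$ and session $w$ (suppressed in the notation).

- **(B1)** If $(i,j)$ is used, then $j$ is not blocked.
- **(B2)** If $i\in\mathcal{DN}_j$, then $j$ is blocked.
- **(B3)** If $p_j<\min_l\delta_{il}$ and prices strictly decrease along every used link within $\mathcal{DN}_j$, then $j$ is not blocked.

The rule of [2], adopted in [4], blocks an unused link $(i,j)$ when $p_j\ge p_i$ or when the price fails to decrease along some used link within $\mathcal{DN}_j$. It clearly satisfies (B1). It satisfies (B2) because a strictly decreasing path from $j$ to $i$ forces $p_j>p_i$, and (B3) because $p_i\ge\min_l\delta_{il}$.

At the source we read $p_i$ in this rule as the mean of $\delta_{sl}(w)$ over admitted traffic, and omit that comparison if nothing is admitted. The source may also simply block nothing.

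### B. The Algorithms CR and RT

Let the initial cost be $D_0<\infty$. Choose constants with

$$A_{ij}\ge\frac{\partial^2H_{ij}}{\partial f(w)^2}(f)\quad\text{for all }w\text{ and all }f\in[0,R]^{\mathcal W}\text{ with }H_{ij}(f)\le D_0,\tag{7}$$

and with $A=\max_{(i,j)\in\mathcal E}A_{ij}>0$. Likewise let $A_{ss'}$ bound $D''_{ss'}$ where $D_{ss'}\le D_0$. In [4], $A_{ij}$ bounds only $D_{ij}''$.

Iteration $k$ updates one block $b$, located at a node $i$. Let $P^k$ be the face of $\Phi_b$ on which the blocked coordinates vanish. Let $N$ be the number of next hops unblocked for at least one session of the block. Put $\kappa=|\mathcal W|$ at the source (CR) and $\kappa=1$ elsewhere (RT). The scaling matrix is

$$M=\frac{t_b}{2}\operatorname{diag}(m),\qquad m_{ij}(w)=\kappa\big(A_{ij}+N|\mathcal{DN}_j(w)|A\big),\qquad m_{ss'}=A_{ss'},\tag{8}$$

and the update is

$$\phi_b^{k+1}\in\arg\min_{y\in P^k}\ \langle\delta_b^k,y\rangle+\tfrac12\langle y-\phi_b^k,M(y-\phi_b^k)\rangle.\tag{9}$$

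For invertible $M$ this is the scaled gradient projection of [4]. Form (9) also makes sense when $t_b=0$. Its first-order condition is

$$\phi_b^{k+1}\text{ minimizes }\langle\delta_b^k+\eta^k,\cdot\rangle\text{ on }P^k,\qquad \eta^k=M(\phi_b^{k+1}-\phi_b^k).\tag{10}$$

### C. Convergence of the Algorithms

**Lemma 1:** Assume (A), (B1), (B2) and (7), and let $\phi^0$ be loop-free with cost $D_0<\infty$. Then all iterates are loop-free, $D(x^k)$ is nonincreasing, $x^{k+1}-x^k\to0$, and $\eta^k\to0$.

*Proof:* Suppose $\phi^k$ is loop-free with cost at most $D_0$. By (B2), no unblocked next hop reaches the updating node $i$. Hence $\phi^{k+1}$ is loop-free and $t_b$ is unchanged. Put

$$u=t_b(\phi_b^{k+1}-\phi_b^k),\qquad Q=\tfrac12\langle u,\operatorname{diag}(m)u\rangle,\qquad \sigma=\tfrac A2\sum_{j,w}u_{ij}(w)^2,$$

where sums over $j$ run over unblocked next hops and exclude $s'$. If $u=0$, the flow is unchanged. Otherwise $Q\ge\sigma>0$, since at the source $u_{ss'}=-\sum_ju_{sj}(w)$.

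Let $q^j_e(w)\in[0,1]$ be the fraction of session $w$'s traffic at $j$ that goes on to cross link $e$. The sum $\sum_eq^j_e(w)$ is a mean path length, so it is at most $|\mathcal{DN}_j(w)|-1$. The flows leaving $i$ change by $u$. On every other link, $\Delta f_e(w)=\sum_jq_e^j(w)u_{ij}(w)$. Summing over those other links, Cauchy–Schwarz gives

$$\sum_e\Delta f_e(w)^2\le N\sum_j\big(|\mathcal{DN}_j(w)|-1\big)u_{ij}(w)^2.\tag{11}$$

Let $\gamma(\tau)=D(x^k+\tau(x^{k+1}-x^k))$ for $\tau\in[0,1]$. By (6), then (10) and (B1),

$$\gamma'(0)=\langle\delta_b^k,u\rangle\le-\langle\eta^k,u\rangle=-Q.$$

Where $\gamma\le D_0$, the Hessian of $H_e$ in the $\kappa$ sessions being changed is positive semidefinite with trace at most $\kappa A_e$. There (8) and (11) give $\gamma''\le2(Q-\sigma)$.

Let $T>0$ be the largest $\tau\in[0,1]$ with $\gamma(\tau)\le\gamma(0)$. By convexity $\gamma\le D_0$ on $[0,T]$, so

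$$\gamma(T)\le\gamma(0)-TQ+T^2(Q-\sigma)\le\gamma(0)-T^2\sigma .$$

Continuity forces $T=1$, and the cost falls by at least $\sigma$. Since $D\ge0$, we get $u\to0$ as $k\to\infty$. The two limits follow from (11) and $\eta^k=\frac12\operatorname{diag}(m)u$. ∎

**Theorem 2:** Assume (A), (B1)–(B3) and (7). Start from any loop-free routing of finite cost $D_0$, and apply (8)–(9) in any order that updates every block infinitely often. Then the cost decreases to the minimum of (2), the marginal costs converge, and every limit point of $(\phi^k)$ is loop-free and optimal.

If the optimal flow $x^*$ is unique, as when every $H_{ij}$ is strictly convex, then $x^k\to x^*$. In that case $\phi_s^k$ converges, and so does $\phi_i^k(w)$ whenever $t_i^*(w)>0$.

*Proof:* Flows and prices are finite sums over paths, and a limit of loop-free routings is loop-free. So the loop-free routings of cost at most $D_0$ form a compact set on which $x,g,\delta,p$ are continuous. By Lemma 1, $D$ is constant on the compact set $\Omega$ of limit points of $(\phi^k)$.

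**Choose $\bar\phi\in\Omega$ minimizing $\sum_bp_b$**, and define $c_b$ as in Theorem 1. We record three facts.

(a) *If $\psi\in\Omega$ has $g(\psi)=\bar g$ and $c_b(\psi_b)\le0$ for all $b$, then $c_b(\psi_b)=0$ for all $b$, and $\delta(\psi)=\bar\delta$.* Indeed, induction upstream in (5) gives $p_b(\psi)\le\bar p_b+c_b(\psi_b)\le\bar p_b$. The choice of $\bar\phi$ forces equality throughout.

(b) *If $\psi\in\Omega$ has $c_b(\psi_b)=0$ for all $b$, then $g(\psi)=\bar g$, and hence $\delta(\psi)=\bar\delta$ by (a).* On the segment from $\bar x$ to $x(\psi)$, the convex function $D$ has equal end values and, by (6), zero initial slope. It is therefore constant. Its positive semidefinite Hessian then annihilates the direction of the segment, so its gradient is constant there too.

(c) Let $S^k$ be the smallest face of $\Phi_b$ containing the updated vector $\phi_b^{k+1}$. *If, along a subsequence, $(b,P^k,S^k)=(b,P,S)$ is fixed and $\delta_b^k\to\bar\delta_b$, then $c_b$ equals $\min_Pc_b$ throughout $S$.* The minimizers in (10) form a face, so they include all of $S$. Now let $k\to\infty$ and use $\eta^k\to0$.

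Call iteration $k$ *tight* if $c_b$ vanishes on $S^k$. We claim that all late iterations are tight. If not, take $\phi^{k_\nu}\to\bar\phi$ and let $l_\nu\ge k_\nu$ be the first iteration that is not tight. Pass to a subsequence on which the triple $(b,P,S)$ at $l_\nu$ is fixed, $\phi^{l_\nu}\to\psi$, and $\phi^{l_\nu+1}\to\psi'$.

Each block of $\phi^{l_\nu}$ either is unchanged since $k_\nu$ or was last set by a tight iteration. Hence $c_a(\psi_a)=0$ for every block $a$, and (b) applies to $\psi$. By (c) and (B1), $c_b$ is constant on $S$ with value $\min_Pc_b\le c_b(\psi_b)=0$. The iterations $l_\nu$ are not tight, so this value is negative, and $c_b(\psi'_b)<0$. But $\psi'$ agrees with $\psi$ outside $b$ and, by Lemma 1, has the same flow. This contradicts (a) and proves the claim.

Every block is updated infinitely often, so eventually every block was last set by a tight iteration. Thus (b) applies to all of $\Omega$, giving $\delta^k\to\bar\delta$ and $p^k\to\bar p$.

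Fix a session. For large $k$, each link $(i,j)$ used at an intermediate node is a vertex of a face on which the block's function $c_b$ vanishes. Hence $\bar p_i-\bar p_j=\bar g_{ij}>0$, and so $p_i^k>p_j^k$. Also, at any node $i$, a next hop $j$ minimizing $\bar\delta_{ij}$ satisfies $\bar p_j<\min_l\bar\delta_{il}$. By (B3), all such next hops are unblocked for large $k$.

Each $c_b$ has a minimizer on $\Phi_b$ that uses only these next hops and possibly the overflow link. This minimizer lies in $P^k$ at all late updates of $b$. Those updates are tight, so (c), applied to a subsequence of them, gives $\min_{\Phi_b}c_b=0$. By Theorem 1, $\bar\phi$ is optimal, and hence so is all of $\Omega$.

If $x^*$ is unique, it is the only limit point of $(x^k)$. Dividing the outgoing flows of a block by its traffic proves the last assertion. ∎

**Corollary 1:** Let each $D_{ij}$ be nonnegative, convex, strictly increasing and $C^2$ on $[0,C_{ij})$. If $C_{ij}<\infty$, let $D_{ij}$ tend to infinity at $C_{ij}$ and be infinite from there on. Put $H_{ij}=D_{ij}\circ F$ with $F$ from (4), and

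$$A_{ij}=\max\Big\{D_{ij}''(z)+\frac{n-1}{z}D_{ij}'(z):\ z\ge\varepsilon,\ D_{ij}(z)\le D_0\Big\}.$$

Then (A) and (7) hold and every $H_{ij}$ is strictly convex, so both parts of Theorem 2 apply.

*Proof:* The function $F\ge\varepsilon$ is smooth on the orthant, with $0<\partial F/\partial f(w)\le1$ and $\partial^2F/\partial f(w)^2\le(n-1)/F$. It is the $n$-norm of $(\varepsilon,f+\varepsilon\mathbf 1)$. Distinct vectors of this form are never proportional, so $F$ is strictly convex. Since $D_{ij}'(z)>0$ for $z>0$, the claims follow by composition and the chain rule. ∎

The function (4) lies between $\max_wf(w)$ and $(|\mathcal W|+1)^{1/n}(\max_wf(w)+\varepsilon)$. The exact cost of the limiting flow is therefore at most the smoothed cost of an exact optimum. That bound tends to the exact minimum as $n\to\infty$ and $\varepsilon\to0$.

### D. Counterexamples to the Printed Statement

*Example 1 (the printed matrices can cycle).* Use (3) with any $n\ge2$, and let $R=1$. Put

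$$\theta=\frac{2^{n-1}-1}{(2^n+1)^{(n-1)/n}},\qquad \alpha=\frac{7}{3\theta}.$$

The source has links of cost $\alpha F$ to relays $1$ and $2$. Each relay has links of cost $F+F^2/2$ to destinations $w$ and $w'$. The overflow cost is $(2\alpha+3)F+F^2/2$. Only the source has a choice. The constants of [4] are $A_{s1}=A_{s2}=0$ and $A=1$, so the four link entries of $M$ equal $4$.

Admit all traffic, and set $\phi_{s1}(w)=\phi_{s2}(w')=y$. At $y=2/3$,

$$\delta_{s1}(w)-\delta_{s2}(w)=\alpha\theta+\tfrac13=\tfrac83 .$$

Moving to $y=1/3$ gives $\eta_{s1}(w)=-4/3$ and $\eta_{s2}(w)=4/3$. The two entries of $\delta+\eta$ for $w$ are then equal and at most $\alpha+3/2$, and likewise for $w'$. Since $\delta_{ss'}=2\alpha+3$, condition (10) holds, and this is the next iterate.

By symmetry $y$ alternates between $2/3$ and $1/3$ forever, although $y=1/2$ is strictly cheaper. No link is empty or blocked. If another way of counting downstream nodes makes the four entries equal to $\mu\ge1$, take $\alpha=(2\mu-1)/(3\theta)$.

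*Example 2 (rescaling does not repair the norm).* Use (3) with $n\ge2$ and $R=1$, taking one-sided partial derivatives on empty links. Link $(s,2)$ costs $5F$, and links $(s,1)$ and $(1,2)$ cost $2F$ each. Links $(2,w)$ and $(2,w')$ cost $F+F^2/2$, and overflow costs $12F$.

Send all traffic over $(s,2)$. Each session's marginal cost there is $5\cdot2^{1/n-1}<4$, against $4$ on the detour. This routing is fixed for every positive definite scaling matrix. Yet moving both sessions to the detour saves $2^{1/n}$.

*Example 3 (idle nodes need not converge).* Take one destination $w$ and $R=2$. The source and an idle node $z$ both link to relays $1$ and $2$. Relay $i$ has a direct link to $w$ of cost $2F+F^2$, and a detour through its own node $i'$. All other links cost $F+F^2/2$, and overflow costs $10F$.

Initially the source sends one unit to each relay, and each relay sends the fraction $y=3/4$ directly. A relay's price is $3+4(y-\frac12)^2$, and its update multiplies $y-\frac12$ by $7/15$. Repeat the order $1,z,2,s,2,z,1,s,1',2'$. The source always sees identical relays and never moves. Node $z$ always selects the relay that is one update ahead, so it alternates forever.

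Two smaller examples explain the remaining hypotheses. In both, $R=1$ and overflow costs $F+F^2$.

- On a single link $(s,w)$ of cost $F+F^2$, CR moves the admitted rate from $0$ to $2/3$. It would thus cross any smaller capacity not enforced by a barrier. If $\mathcal{DN}_w(w)$ were taken to be empty, CR would instead send each rate $r$ to $1-r$.
- Let links $(s,w)$, $(s,1)$ and $(1,w)$ cost $F^2$, which has zero derivative at $0$, and let $(s,1)$ be unused. Then $p_1=p_w=0$, so the rule of [2] blocks node $1$ forever, although the optimum uses it.

## V. CONCLUSION

Theorem 2 of [4] fails as printed. With link costs satisfying (A) and scaling based on their true curvature, CR and RT approach the minimum cost from every loop-free start of finite cost, provided every block is updated infinitely often. The perturbation (4) also gives convergence of the flows, and of the routing variables at all nodes with positive limiting traffic.

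## REFERENCES

[1] R. G. Gallager, "A minimum delay routing algorithm using distributed computation," *IEEE Trans. Commun.*, vol. 25, no. 1, pp. 73–85, 1977.

[2] D. P. Bertsekas, E. M. Gafni, and R. G. Gallager, "Second derivative algorithms for minimum delay distributed routing in networks," *IEEE Trans. Commun.*, vol. 32, no. 8, pp. 911–919, 1984.

[3] D. S. Lun, N. Ratnakar, M. Médard, R. Koetter, D. R. Karger, T. Ho, E. Ahmed, and F. Zhao, "Minimum-cost multicast over coded packet networks," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006. arXiv:cs/0503064.

[4] Y. Xi and E. M. Yeh, "Distributed algorithms for minimum cost multicast with network coding," conference version. All comments here concern this text; the later journal version was not consulted.

[5] Y. Xi and E. M. Yeh, "Node-based optimal power control, routing, and congestion control in wireless networks," arXiv:cs/0605052, 2006.

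[6] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[7] K. C. Kiwiel, "Free-steering relaxation methods for problems with strictly convex costs and linear constraints," *Math. Oper. Res.*, vol. 22, no. 2, pp. 326–349, 1997.

[8] R. A. Howard, *Dynamic Programming and Markov Processes*. MIT Press, 1960.

[9] O. L. Mangasarian, "A simple characterization of solution sets of convex programs," *Oper. Res. Lett.*, vol. 7, no. 1, pp. 21–26, 1988.
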